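\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ran}{ran}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nn}[1]{\|#1\|_{*}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Correlated noise: optimal singular subspace estimates]{Matrices with correlated noise: optimal singular subspace estimates from two measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke, Vu, and Wang showed that white Gaussian noise moves the singular subspaces of a low rank matrix much less than the Davis--Kahan--Wedin theorem predicts. They left open the case of dependent entries or unequal variances. We find the optimal error, up to absolute constants, for signals with any spectrum under Gaussian noise with arbitrary unknown correlations. With one measurement, the term that they removed comes back, for every estimator. With two measurements, it is removed by a non-Hermitian eigenvalue problem that uses no information about the covariance. The key tool is a dimension-free perturbation theorem for circular Gaussian noise of arbitrary covariance. For individual singular vectors and singular values, we also treat non-Gaussian noise with four moments.
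\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a real $N\times n$ matrix that can only be seen through a noisy measurement
\[ \widetilde A=A+E. \]
Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, with $\sigma_j=0$ when $j$ exceeds the rank $r$. Let $u_j,v_j$ be the left and right singular vectors, and let $\delta_j=\sigma_j-\sigma_{j+1}$. Spectral algorithms rely on the subspace $U_k$ spanned by $u_1,\dots,u_k$, and we ask how accurately it can be recovered.

We begin with $k=1$. The classical answer compares $u_1$ with the leading left singular vector $\widetilde u_1$ of $\widetilde A$.

\begin{theorem}[Davis--Kahan--Wedin \cite{DK,Wedin}]\label{thm:wedin}
For all $A$ and $E$, $\sin\angle(u_1,\widetilde u_1)\le 2\|E\|/\delta_1$.
\end{theorem}

For a large class of random matrices $E$, O'Rourke, Vu, and Wang \cite{OVW18}, building on \cite{Vu}, improved this to
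\begin{equation}\label{eq:three}
\sin\angle(u_1,\widetilde u_1)\lesssim \frac{C(r)}{\delta_1}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1\delta_1}.
\end{equation}
In \cite{OVW} they removed the third term for white noise, that is, for independent standard Gaussian entries, at the cost of a logarithm in the first term. When $N=n$, $r$ is fixed, and $\sigma_1$ is a large multiple of $\sqrt n$, this lowers the required gap from $\sqrt n$ to $\sqrt{\log n}$. They left open what happens when the variances are unequal, and they expected their bound to survive a small dependence between the entries.

The third term reflects a systematic effect: noise inflates the signal by about $\|E\|^2/\sigma_1$. White noise inflates all directions equally, so this effect does not turn the singular vectors. Other noise does turn them, as Liu, Wang, and Wang \cite{LWW} showed for independent entries with unequal variances. One could try to estimate the covariance and correct for it, but a general covariance has about $(Nn)^2/2$ parameters.

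We show that the covariance need not be estimated. Suppose that $A$ is measured twice, so that we have $\widetilde A_1=A+E_1$ and $\widetilde A_2=A+E_2$ with $E_1,E_2$ independent copies of $E$. Average the measurements with complex weights:
\begin{equation}\label{eq:Z}
Z:=\frac{1+\ii}{2}\,\widetilde A_1+\frac{1-\ii}{2}\,\widetilde A_2 .
\end{equation}
Let $\widehat u_1$ be an eigenvector of $ZZ^\T$ whose eigenvalue has the largest real part. The transpose is taken \emph{without} conjugation.

To fix the noise level, we write $\Cov E\preceq I$ if $\E|\langle E,M\rangle|^2\le\|M\|_F^2$ for all matrices $M$. This says that the covariance matrix of the $Nn$ entries has norm at most one. It imposes no structure on the correlations.

\begin{theorem}[Two measurements; simplified version]\label{thm:simple}
If $E$ is centered and Gaussian with $\Cov E\preceq I$, then
\[ \E\sin\angle(u_1,\widehat u_1)\le C\Big(\frac{\sqrt r}{\delta_1}+\frac{\sqrt{N+n}}{\sigma_1}\Big). \]
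\end{theorem}

Here and below, $C$ and $c$ are positive absolute constants. Thus the two-term bound holds for every Gaussian noise, with $C(r)=\sqrt r$ and no logarithm. The second measurement cannot be dispensed with.

\begin{theorem}[One measurement; simplified lower bound]\label{thm:simplelower}
Let $N=n\ge4$, $0<\delta\le\sigma/2$, and $0\le\rho\le1$. For every estimator $\check u$ computed from $\widetilde A$, there are a matrix $A$ of rank at most four, with $\sigma_1\ge\sigma/2$ and $\delta_1\ge\delta/2$, and a centered Gaussian $E$ with $(1-\rho)I\preceq\Cov E\preceq I$, such that
\[ \E\sin\angle(u_1,\check u)\ge c\min\Big\{1,\ \frac1\delta+\frac{\sqrt n}{\sigma}+\rho\,\frac{n}{\sigma\delta}\Big\}. \]
\end{theorem}

So under unknown correlations the third term of \eqref{eq:three} is the price of having only one measurement, and any fixed amount of dependence brings it back. Both theorems are special cases of results that hold for matrices of any rank and are sharp for every spectrum.

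\section{Main results}\label{sec:main}

A centered complex Gaussian matrix $\Xi$ is \emph{circular} if $e^{\ii\theta}\Xi$ has the same law as $\Xi$ for all $\theta$. If $E$ is centered and Gaussian with $\Cov E\preceq I$, then \eqref{eq:Z} reads $Z=A+\Xi$, where
\begin{equation}\label{eq:Xi}
\Xi=\tfrac{1+\ii}{2}(E_1-\ii E_2)
\end{equation}
is circular and $\Cov\Xi\preceq I$.

\subsection{Singular subspace bounds}
Fix $1\le k<N$ with $\delta_k>0$. List the eigenvalues $\widehat\sigma_1^2,\dots,\widehat\sigma_N^2$ of $ZZ^\T$ in decreasing order of real part, with $\widehat\sigma_j$ the principal square root. Let $\widehat U_k\subset\mathbb C^N$ be the invariant subspace belonging to the first $k$ of them; ties are resolved by any fixed rule. For subspaces of equal dimension, $\sin\angle(U,U')=\|P_U-P_{U'}\|$, where $P_U$ is the orthogonal projection onto $U$.

Put $q=\max\{n-N,0\}$. For $\nu\in(\sigma_{k+1},\sigma_k)$ define
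\begin{equation}\label{eq:eps}
\eps_j^2:=\frac1{(\sigma_j-\nu)^2}+\frac{q}{(\sigma_j^2-\nu^2)^2},\qquad \eps^2:=\sum_{j=1}^N\eps_j^2 .
\end{equation}

\begin{theorem}[Singular subspace bounds]\label{thm:subspace}
Let $A$ be any real $N\times n$ matrix, and let $Z=A+\Xi$ with $\Xi$ circular and $\Cov\Xi\preceq I$. For every $\nu\in(\sigma_{k+1},\sigma_k)$ and $p\ge1$,
\[ \sin\angle(U_k,\widehat U_k)\le C\Big(\eps+\sqrt p\,\max_{j\le N}\eps_j\Big) \]
with probability at least $1-2e^{-p}$. In particular, $\E\sin\angle(U_k,\widehat U_k)\le C\eps$.
\end{theorem}

Right singular subspaces are handled by transposing. When $\nu$ is the midpoint of the gap, the bound is at most
\[ C\Big(1+\frac{\sqrt q}{\sigma_k}\Big)\Big(\frac{\sqrt{r+p}}{\delta_k}+\frac{\sqrt N}{\sigma_k}\Big). \]
This gives Theorem \ref{thm:simple}, which is trivial unless $\sigma_1\ge\sqrt n$.

\begin{remark}\label{rem:variants}
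Replacing $\widehat U_k$ by a nearest real subspace at most doubles the error. By scaling, the theorem also holds if $\Cov\Xi\preceq2I$. It therefore applies to $Z=\widetilde A+\ii E'$, where $E'$ is an independent sample of the noise alone. If the covariance is known, $E'$ can be simulated.
\end{remark}

Theorem \ref{thm:subspace} rests on the following stochastic Davis--Kahan theorem. For a square matrix $H$ with no eigenvalue on the imaginary axis, let $P(H)$ be the spectral (Riesz) projection for the right half-plane.

\begin{theorem}[Perturbation with circular noise]\label{thm:circular}
Let $D$ be an invertible Hermitian matrix, and let $\Xi$ be circular, of the same size, with $\Cov\Xi\preceq I$. Let $p\ge1$, and suppose that
\[ \eta:=\|D^{-1}\|_F+\sqrt p\,\|D^{-1}\|\le c. \]
Then, with probability at least $1-e^{-p}$, every eigenvalue $\lambda$ of $D+\Xi$ satisfies $|\Im\lambda|<|\Re\lambda|$, and
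\[ \|P(D+\Xi)-P(D)\|\le C\eta,\qquad \|P(D+\Xi)-P(D)-P_1(\Xi)\|\le C\eta^2, \]
where $P_1$ is the derivative of $P$ at $D$.
\end{theorem}

The dimension does not appear, and $\|\Xi\|$ may be arbitrarily large compared with the gap of $D$ around zero.

\subsection{Optimality and the price of dependence}
Fix the numbers $\sigma_j$, let $\nu=(\sigma_k+\sigma_{k+1})/2$, and set
\[ \gamma:=\frac1{\delta_k}\sum_{j=1}^{\max\{N,n\}}\frac1{|\sigma_j-\nu|}. \]
Let $\mathcal M$ be the set of real $N\times n$ matrices $A'$ with $|\sigma_j(A')-\sigma_j|\le\frac12|\sigma_j-\nu|$ for all $j$. For $0\le\rho\le1$ and $m\in\{1,2\}$, define
\[ \mathcal R_m(\rho):=\inf_{\check U}\ \sup_{A',E}\ \E\sin\angle(U_k(A'),\check U). \]
The infimum is over all possibly randomized estimators based on $m$ independent copies of $A'+E$. The supremum is over $A'\in\mathcal M$ and centered Gaussian $E$ with $(1-\rho)I\preceq\Cov E\preceq I$.

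\begin{theorem}[Minimax rates]\label{thm:minimax}
For all $N,n,k$, every spectrum with $\delta_k>0$, and every $\rho\in[0,1]$,
\[ \mathcal R_1(\rho)\asymp\min\{1,\eps+\rho\gamma\},\qquad \mathcal R_2(\rho)\asymp\min\{1,\eps\}, \]
with absolute implied constants. The lower bounds use only matrices of rank at most $r+2$. For $m=1$ and $\rho=1$, the ordinary singular value decomposition attains the rate.
\end{theorem}

With two measurements, arbitrary unknown correlations are therefore no worse than white noise. With one, the white noise rate $\eps\ll1$ survives exactly when $\rho\lesssim\eps/\gamma$.

The spectrum $(\sigma,\sigma-\delta,0,\dots,0)$ gives Theorem \ref{thm:simplelower}. For a full rank example, take $N=n$ and $\sigma_j=(n+1-j)\delta$. Then $\eps\asymp1/\delta$ and $\gamma\asymp(\log n)/\delta^2$, whereas the Davis--Kahan--Wedin bound is of order $\sqrt n/\delta$.

\subsection{Individual singular vector bounds for non-Gaussian noise}
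We next allow $E$ to be any finite sum
\begin{equation}\label{eq:linear}
E=\sum_a\xi_aB_a,\qquad\text{where}\quad \sum_a|\langle B_a,M\rangle|^2\le\|M\|_F^2\ \text{ for all }M.
\end{equation}
The $B_a$ are deterministic real matrices, and the $\xi_a$ are independent real random variables with $\E\xi_a=0$ and $\E\xi_a^4\le1$. This covers independent entries with different unknown laws, as well as their images under any linear contraction.

\begin{theorem}[Four moments]\label{thm:four}
Let $E$ satisfy \eqref{eq:linear}, and define $Z$ and $\Xi$ by \eqref{eq:Z} and \eqref{eq:Xi}. Let $1\le k\le r$, put $\delta_0=\infty$, and set
\[ \eps_0:=\frac{\sqrt r}{\min\{\delta_{k-1},\delta_k\}}+\frac{\sqrt{N+n}}{\sigma_k}. \]
If $\widehat u_k$ is an eigenvector of $ZZ^\T$ for $\widehat\sigma_k^2$, then
\[ \E\sin\angle(u_k,\widehat u_k)\le C\eps_0,\qquad \E\min\big\{1,|\widehat\sigma_k-\sigma_k-u_k^\T\Xi v_k|\big\}\le C\eps_0 . \]
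\end{theorem}

The singular value bound of \cite{OVW} involves a random correction built from the resolvent of the unobserved noise. Here there is no correction. Up to an error of order $\eps_0$, $\Re\widehat\sigma_k$ equals $u_k^\T(\widetilde A_1+\widetilde A_2)v_k/2$, the estimate one would use if $u_k$ and $v_k$ were known. We do not know whether Theorem \ref{thm:subspace} holds in full under \eqref{eq:linear}.

\subsection{Comparison to other results in the literature}
For white noise and low rank $A$, Wang \cite{Wang} improved the first term of \cite{OVW} to $\sqrt{k(r+\log(N+n))}/\delta_k$, assuming $\delta_k\gtrsim r\sqrt{r+\log(N+n)}$. Cai and Zhang \cite{CZ} found the separate optimal rates for the left and right subspaces when $k=r$. Sums of inverse squared gaps appear in the work of Zhong \cite{Zhong} on the leading eigenvector and in the Frobenius norm bounds of Lai and Mangoubi \cite{LM}, under further conditions on the spectrum. The bias caused by unequal variances is quantified in \cite{LWW}, which also gives an oracle correction. In all of these random models the noise has independent entries in some basis.

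The closest results use asymmetry. Outliers of non-Hermitian matrices with independent entries are asymptotically unbiased \cite{Tao,BC}, and Chen, Cheng, and Fan \cite{CCF} exploited this by arranging two samples in an asymmetric matrix. Cheng, Wei, and Chen \cite{CWC} showed that this handles small gaps under unequal variances. They assume independent entries and an incoherent signal of low rank, and their bounds contain powers of $r$, $\log n$, the incoherence, and the condition number. Bao, Cheong, Lee, and Li \cite{BCLL} study $\widetilde A_1\widetilde A_2^\T$ for fixed rank and gaps comparable to the noise norm. Their noise is a matrix with independent entries multiplied by a finite rank perturbation of the identity. They allow that factor to be large and obtain a precise detection threshold, neither of which we address. See \cite{BCLQ} for an approach by random splitting. To our knowledge, Theorem \ref{thm:subspace} is the first bound without the third term of \eqref{eq:three} for general unknown correlations, even when $r=2$.

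Several ingredients have a history. Adding imaginary noise to cancel the bias of an analytic statistic comes from the theory of measurement error \cite{Ste,SC}. Spectral projections are analytic only locally, so the difficulty here is to show that the added noise does not close the gap. Lemma \ref{lem:compare} is a complex analogue of Anderson's inequality \cite{And}, based on the sub-mean-value principle familiar from analytic martingales \cite{Edgar}. Eliminating one spectral scale at a time by Schur complements follows the idea of \cite{BFS}. Lemma \ref{lem:relative} is a relative perturbation bound in the spirit of \cite{JW}.

\subsection{Outline and notation}
Section \ref{sec:tools} collects the tools. Section \ref{sec:subspace} deduces Theorem \ref{thm:subspace} from the key estimate, Proposition \ref{prop:key}, which is proved in Section \ref{sec:key}. Theorem \ref{thm:four} is proved in Section \ref{sec:four} and Theorem \ref{thm:minimax} in Appendix \ref{app}.

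We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. A \emph{Ginibre matrix} has independent standard complex Gaussian entries.

\section{Basic tools and an overview of the proof}\label{sec:tools}

\subsection{Linear algebra}
For an $N\times n$ matrix $X$, put
\[ \mathcal S(X):=\begin{pmatrix}0&X\\X^\T&0\end{pmatrix}. \]
If $\Cov X\preceq I$, then $\Cov\mathcal S(X)\preceq2I$. Complete the singular vectors of $A$ to orthonormal bases, with the conventions $u_j=0$ for $j>N$ and $v_j=0$ for $j>n$. For small $s$, let $Q(s)$ be the spectral projection of $(A+sX)(A+sX)^\T$ for the eigenvalues near $\sigma_1^2,\dots,\sigma_k^2$. By first order perturbation theory \cite{Kato}, the only nonzero blocks of $Q'(0)$ are the matrix
\begin{equation}\label{eq:L}
L(X)_{ji}:=u_j^\T Q'(0)u_i=\frac{\sigma_i\,u_j^\T Xv_i+\sigma_j\,u_i^\T Xv_j}{\sigma_i^2-\sigma_j^2},\qquad i\le k<j\le N,
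\end{equation}
and its transpose.

\subsection{Resolvent}
If $H$ has no eigenvalue on the imaginary axis, then
\begin{equation}\label{eq:sign}
P(H)=\frac12I-\frac1{2\pi}\lim_{b\to\infty}\int_{-b}^b(\ii y-H)^{-1}\,dy .
\end{equation}
Let $D$ be Hermitian and invertible, $d=\|D^{-1}\|^{-1}$, and $R(y)=(\ii y-D)^{-1}$. For $l\ge1$, the coefficients of $s^l$ in the Taylor series of $(\ii y-D-sX)^{-1}$ and of $P(D+sX)$ are
\[ R_l(y;X):=R(y)\big(XR(y)\big)^l,\qquad P_l(X):=-\frac1{2\pi}\int_{\mathbb R}R_l(y;X)\,dy . \]
Both are polynomials in the entries of $X$. We measure the size of a perturbation by
\begin{equation}\label{eq:h}
h_D(X):=\sup_{l\ge1}\ \max\Big\{\|P_l(X)\|,\ \sup_{y\in\mathbb R}|d+\ii y|\,\|R_l(y;X)\|\Big\}^{1/l}.
\end{equation}
Clearly $h_D(X)\le\|X\|/d$, which is the Davis--Kahan ratio.

\begin{lemma}\label{lem:h}
Write $h=h_D(X)$.
\begin{enumerate}
\item[(i)] If $h\le1/8$, then every eigenvalue $\lambda$ of $D+X$ satisfies $|\Im\lambda|<|\Re\lambda|$, and
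\[ \|P(D+X)-P(D)\|\le2h,\qquad\|P(D+X)-P(D)-P_1(X)\|\le2h^2. \]
\item[(ii)] Let $M\ge1$ and $s_0>0$. Suppose that for all complex $|s|\le s_0$ and all real $y$, the matrix $\ii y-D-sX$ has an inverse of norm at most $M/|d+\ii y|$, and that $\|P(D+sX)\|\le M$. Then $h\le M/s_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|s|<1/h$, the series $R(y)+\sum_ls^lR_l(y;X)$ converges, and its sum inverts $\ii y-D-sX$. Hence $P(D+sX)$ is holomorphic in this disc and equals its Taylor series. This gives the two bounds in (i). The series also shows that $|\ii y-\lambda|\ge\frac78|d+\ii y|$ for every eigenvalue $\lambda$ and real $y$. The choice $y=2\Im\lambda$ rules out $|\Re\lambda|\le|\Im\lambda|$. Part (ii) follows from Cauchy's estimates.
\end{proof}

\subsection{Gaussian tools}
If $\Gamma$ is a Ginibre or real white noise matrix, and $B,B'$ are deterministic, then Chevet's inequality and Gaussian concentration \cite[Chapters 5 and 8]{Ver} give, for $p\ge1$,
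\begin{equation}\label{eq:chevet}
\|B\Gamma B'\|_{L^p}\le C\big(\|B\|_F\|B'\|+\|B\|\|B'\|_F+\sqrt p\,\|B\|\|B'\|\big).
\end{equation}
Let $\Gamma_1,\Gamma_2$ be independent Ginibre matrices, with $m$ rows and $m$ columns respectively. Applying \eqref{eq:chevet} twice, and using $\|B\Gamma_2\|_F\le\sqrt m\|B\Gamma_2\|$, we get
\begin{equation}\label{eq:chevet2}
\|\Gamma_1B\Gamma_2\|_{L^p}\le C\sqrt{m+p}\,\big(\|B\|_F+\sqrt{m+p}\,\|B\|\big).
\end{equation}

\begin{lemma}[Comparison]\label{lem:compare}
Let $\varphi(X)=\sup_j\|F_j(X)\|^{a_j}$, where $(F_j)$ is a countable family of matrix-valued polynomials in the entries of $X$ and $a_j>0$. If $\Xi,\Xi'$ are circular and $\Cov\Xi\preceq\Cov\Xi'$, then $\E\varphi(\Xi)\le\E\varphi(\Xi')$.
\end{lemma}

\begin{proof}
By monotone convergence we may assume that the family is finite. The logarithm of the norm of a holomorphic function is subharmonic. Therefore $s\mapsto\varphi(X+sY)$ is subharmonic for all $X,Y$, and
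\[ \varphi(X)\le\frac1{2\pi}\int_0^{2\pi}\varphi(X+e^{\ii\theta}Y)\,d\theta . \]
A circular law is determined by its covariance. So $\Xi'$ has the law of $\Xi+Y$, where $Y$ is circular, independent of $\Xi$, and has covariance $\Cov\Xi'-\Cov\Xi$. Put $X=\Xi$ and take expectations.
\end{proof}

\begin{proposition}[Key estimate]\label{prop:key}
If $\Xi$ is circular with $\Cov\Xi\preceq I$, then for all $p\ge1$,
\[ \|h_D(\Xi)\|_{L^p}\le C\big(\|D^{-1}\|_F+\sqrt p\,\|D^{-1}\|\big). \]
\end{proposition}

Theorem \ref{thm:circular} follows from this proposition, Markov's inequality, and Lemma \ref{lem:h}(i).

\subsection{Overview of the proof}
The error of a spectral projection is not a convex function of the noise, and it has singularities where the gap closes. The functional $h_D$ controls this error, is finite everywhere, and has the form required in Lemma \ref{lem:compare}. Consequently the Ginibre matrix is the worst circular noise for $h_D$. This is the only place where correlations have to be dealt with.

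For a Ginibre matrix we may take $D$ diagonal and split its spectrum into dyadic scales. We eliminate the scales one at a time, beginning with the farthest from zero. When $m$ coordinates remain, the effective noise on them has norm about $\sqrt m$. No shift accumulates, because the two off-diagonal blocks in each Schur complement are independent. Finally, the errors from different scales add in $\ell^2$, which produces $\|D^{-1}\|_F$ with no logarithm.

\section{Proof of Theorem \ref{thm:subspace}}\label{sec:subspace}

Write $d_j=\sigma_j^2-\nu^2$ and
\[ \alpha^2=\sum_{j\le N}\frac1{(\sigma_j-\nu)^2}+\max_{j\le N}\frac p{(\sigma_j-\nu)^2},\qquad
\beta^2=\sum_{j\le N}\frac1{d_j^2}+\max_{j\le N}\frac p{d_j^2}. \]
It suffices to bound the error by $C\theta$, where $\theta=\alpha+\sqrt q\,\beta$. We may assume that $\theta$ is smaller than a suitable absolute constant.

\medskip\noindent\emph{Step 1. The linear term.}
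We claim that
\begin{equation}\label{eq:Lbound}
\|L(\Xi)\|_{L^p}\le C\alpha .
\end{equation}
The covariance of $L(\Xi)$ is largest when $\Xi$ is Ginibre. In that case the entries \eqref{eq:L} are independent, with variances at most $(\sigma_i-\sigma_j)^{-2}$. Now take $D_0=\diag(\sigma_j-\nu)_{j\le N}$ and an $N\times N$ Ginibre matrix $\Gamma$. The matrix $(\Gamma_{ji}/(\sigma_i-\sigma_j))_{i\le k<j}$ is a block of the derivative $P_1(\Gamma)$ at $D_0$, so its norm is at most $h_{D_0}(\Gamma)$. Lemma \ref{lem:compare} and Proposition \ref{prop:key} give \eqref{eq:Lbound}.

\medskip\noindent\emph{Step 2. An unbalanced linearization.}
Define $b\ge a>0$ by $b^2=\max\{\nu^2,\sqrt q/\beta\}$ and $ab=\nu^2$. Put
\[ D=\begin{pmatrix}-aI_N&A\\A^\T&-bI_n\end{pmatrix},\qquad H=D+\mathcal S(\Xi). \]
In the singular bases, $D$ is a direct sum of the blocks $\left(\begin{smallmatrix}-a&\sigma_j\\\sigma_j&-b\end{smallmatrix}\right)$ for $j\le\min\{N,n\}$, the blocks $(-a)$ for $n<j\le N$, and $q$ blocks $(-b)$. It has exactly $k$ positive eigenvalues. Their unit eigenvectors are $w_i=(c_iu_i,c_i'v_i)$ for $i\le k$, and $c_i^2\ge1/2$ because $a\le b$.

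The inverse of the block with index $j\le N$ has squared Frobenius norm at most
\[ \frac{a^2+b^2+2\sigma_j^2}{d_j^2}\le\frac2{(\sigma_j-\nu)^2}+\frac{2\sqrt q}{\beta d_j^2}. \]
The blocks $(-b)$ contribute $q/b^2\le\sqrt q\,\beta$ to $\|D^{-1}\|_F^2$. They do not affect $\|D^{-1}\|$, since the block with index $k+1$ has an eigenvalue in $[-a,0)$. Hence
\[ \|D^{-1}\|_F^2+p\|D^{-1}\|^2\le2\alpha^2+3\sqrt q\,\beta\le3\theta . \]
Apply Theorem \ref{thm:circular} to $H/\sqrt2$, and use \eqref{eq:Lbound}. With probability at least $1-2e^{-p}$, the eigenvalues of $H$ satisfy $|\Im\lambda|<|\Re\lambda|$, we have $\|L(\Xi)\|\le C\theta$, and
\begin{equation}\label{eq:PH}
\|P(H)-P(D)\|\le C\sqrt\theta,\qquad\|P(H)-P(D)-P_1(\mathcal S(\Xi))\|\le C\theta .
\end{equation}
We work on this event. In particular, $P(H)$ has rank $k$.

\medskip\noindent\emph{Step 3. Identification of $\widehat U_k$.}
Let $\pi$ be the projection onto the first $N$ coordinates, and let $f(\lambda)=(\lambda+a)(\lambda+b)$. Direct computation gives
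\begin{equation}\label{eq:fH}
f(H)=\diag(ZZ^\T,Z^\T Z),\qquad\det(\lambda-H)=(\lambda+b)^{n-N}\det(f(\lambda)-ZZ^\T).
\end{equation}
For a unit vector $x=\sum_{i\le k}x_iw_i$, \eqref{eq:PH} yields
\begin{equation}\label{eq:inj}
\|\pi P(H)x\|\ge2^{-1/2}-C\sqrt\theta\ge1/2 .
\end{equation}
So $\pi\ran P(H)=\pi P(H)\ran P(D)$ has dimension $k$. By \eqref{eq:fH} it is invariant under $ZZ^\T$, with eigenvalues $f(\lambda)$ where $\Re\lambda>|\Im\lambda|$. These have real part greater than $\nu^2$.

Conversely, if $\Re\zeta>\nu^2$, then $f(\lambda)=\zeta$ has the root
\[ \lambda=-\tfrac{a+b}2+\sqrt{\tfrac{(a-b)^2}4+\zeta} \]
in the right half-plane. By the determinant formula, $ZZ^\T$ has at most $k$ such eigenvalues $\zeta$, counted with multiplicity. It follows that $\widehat U_k=\pi\ran P(H)$.

\medskip\noindent\emph{Step 4. Combining the bounds.}
For small $s$, the first identity in \eqref{eq:fH} shows that $y(s)=\pi P(D+s\mathcal S(\Xi))x$ satisfies $y(s)=Q(s)y(s)$. Differentiate at zero, where $y(0)=\sum_ic_ix_iu_i$. This gives
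\[ \|P_{U_k^\perp}\pi P_1(\mathcal S(\Xi))x\|=\|P_{U_k^\perp}Q'(0)y(0)\|\le\|L(\Xi)\|\le C\theta . \]
Since $\pi P(D)x\in U_k$, the second bound in \eqref{eq:PH} now gives $\|P_{U_k^\perp}\pi P(H)x\|\le C\theta$. Together with \eqref{eq:inj}, this proves $\sin\angle(U_k,\widehat U_k)\le C\theta$. Integrating the tail gives the bound in expectation. \qed

\section{Proof of Proposition \ref{prop:key}}\label{sec:key}

The supremum over $y$ in \eqref{eq:h} may be restricted to the rationals, so Lemma \ref{lem:compare} applies to $h_D^p$. We may thus assume that $\Xi=\Gamma$ is Ginibre. By unitary invariance and homogeneity, we may also assume that $D$ is real diagonal and $\|D^{-1}\|=1$.

For $t\ge0$, let $\Pi_t$ be the projection onto the coordinates with $2^t\le|D_{jj}|<2^{t+1}$. Define $\Pi_{\le t}$ and $\Pi_{>t}$ accordingly, and let $m_t$ be the rank of $\Pi_{\le t}$, with $m_{-1}=0$. Then
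\begin{equation}\label{eq:mt}
\|D^{-1}\|_F^2\le\sum_{t\ge0}4^{-t}m_t\le6\|D^{-1}\|_F^2 .
\end{equation}
For a matrix $X$ and $t\ge-1$, let $G_t(y)$ be the inverse of $\Pi_{>t}(\ii y-D-X)\Pi_{>t}$ on $\ran\Pi_{>t}$, extended by zero. Thus $G:=G_{-1}$ is the full resolvent, and $G_t=0$ for large $t$. The effective noise at level $t\ge0$ is
\[ K_t(y):=\Pi_{\le t}\big(X+XG_t(y)X\big)\Pi_{\le t}. \]
If $\Pi_{>t}(\ii y-D-X)\psi=\Pi_{>t}f$, then $\Pi_{>t}\psi=G_tf+G_tX\Pi_{\le t}\psi$, and hence
\begin{equation}\label{eq:schur}
\Pi_{\le t}X\psi=K_t\psi+\Pi_{\le t}XG_tf .
\end{equation}

Fix numbers $\kappa_t\ge0$ with $(\sum_t\kappa_t^2)^{1/2}\le1/8$. We say that $X$ is \emph{controlled at level $t$} if $G_t(y)$ exists for all real $y$ and
\begin{equation}\label{eq:control}
\|K_t(0)\|\le\kappa_t2^t,\qquad\|K_t(y)-K_t(0)\|\le\kappa_t(2^t|y|)^{1/2}\quad\text{for all }y .
\end{equation}
This property is preserved when $X$ is transposed.

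\subsection{Two deterministic lemmas}

\begin{lemma}\label{lem:minor}
Let $t\ge-1$. If $X$ is controlled at every level greater than $t$, then $G_t(y)$ exists for all real $y$, and
\begin{equation}\label{eq:minor}
\|G_t(y)\|\le\frac{C_0}{2^t+|y|},\qquad\|G_t(y)\|_F\le C_0\|D^{-1}\|_F ,
\end{equation}
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix $y$, and let $u$ be the least integer with $u>t$ and $2^u\ge|y|$. By \eqref{eq:control}, $\|K_v(y)\|\le2\kappa_v2^v$ for $v\ge u$.

We first show that
\begin{equation}\label{eq:tail}
\|\Pi_{\le v}XG_v\|\le1\qquad\text{for }v\ge u .
\end{equation}
Let $x\in\ran\Pi_{\le v}$ and $\psi=x+G_vXx$, so that $\Pi_{>v}(\ii y-D-X)\psi=0$. For $w>v$, \eqref{eq:schur} gives $\Pi_w(\ii y-D)\psi=\Pi_wK_w\psi$, and so $\|\Pi_w\psi\|\le2\kappa_w\|\psi\|$. Summing squares, we get $\|\Pi_{>v}\psi\|\le\|\psi\|/4$, which implies $\|G_vXx\|\le\|x\|$. The same bound for $X^\T$ is \eqref{eq:tail}.

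Now let $\psi\in\ran\Pi_{>t}$ and $f=\Pi_{>t}(\ii y-D-X)\psi$. By \eqref{eq:schur} and \eqref{eq:tail},
\[ \|\Pi_{\le v}(\ii y-D)\psi\|\le2\kappa_v2^v\|\psi\|+2\|f\|\qquad\text{for }v\ge u . \]
The diagonal entries of $\ii y-D$ have modulus at least $2^v$ on $\ran\Pi_v$. On $\ran\Pi_{>t}$ they have modulus at least $2^{u-1}$, since either $u=t+1$ or $|y|>2^{u-1}$. Therefore
\[ \|\Pi_{\le u}\psi\|\le4\kappa_u\|\psi\|+2^{2-u}\|f\|,\qquad
\|\Pi_v\psi\|\le2\kappa_v\|\psi\|+2^{1-v}\|f\|\quad(v>u). \]
Summing in $\ell^2$ gives $\|\psi\|\le\frac12\|\psi\|+C2^{-u}\|f\|$. This proves that $G_t$ exists and satisfies the first bound.

For $v>t$, the matrices $G_t$ and $G_v$ agree on $\Pi_{>t}(\ii y-D-X)\ran\Pi_{>v}$, which has codimension $m_v$. So $G_t-G_v$ has rank at most $m_v$. The first bound, applied at level $\max\{t,v\}$, then shows that for each $v\ge-1$ at most $m_v$ singular values of $G_t$ exceed $C2^{-v}$. Hence $\|G_t\|_F^2\le C\sum_v4^{-v}m_v$, and \eqref{eq:mt} finishes the proof.
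\end{proof}

Inserting \eqref{eq:minor} directly into \eqref{eq:sign} would lose a constant at every scale. The next lemma avoids this loss.

\begin{lemma}\label{lem:proj}
If $X$ is controlled at every level $t\ge0$, then $\|P(D+X)\|\le C$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:minor}, $G(y)$ exists and $\|G(y)\|\le C_0/|y|$. Put
\[ J(b)=\int_{-b}^bG(y)\,dy,\qquad\Delta(b)=\int_{-b}^b\big(G(y)-R(y)\big)\,dy,\qquad\Lambda=\sup_{b>0}\|J(b)\| . \]
The number $\Lambda$ is finite by \eqref{eq:sign}, and $\|J(b)-\Delta(b)\|\le\pi$.

The identity $G-R=RXG$ and \eqref{eq:schur} give
\[ \Pi_t(G-R)\Pi_{\le t}=F_t\,G\,\Pi_{\le t},\qquad\text{where } F_t(y):=\Pi_tR(y)K_t(y). \]
We have $\|\Pi_tR(y)\|\le1/\max\{2^t,|y|\}$ and $\|\Pi_t(R(y)-R(0))\|\le4^{-t}|y|$. Hence \eqref{eq:control} implies $\|F_t(0)\|\le\kappa_t$ and
\begin{align*}
\|F_t(y)-F_t(0)\|&\le2\kappa_t(|y|/2^t)^{1/2}&&\text{for }|y|\le2^t,\\
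\|F_t(y)\|&\le2\kappa_t(2^t/|y|)^{1/2}&&\text{for }|y|>2^t.
\end{align*}
The integral of each right-hand side against $dy/|y|$ is $8\kappa_t$. Thus $\Pi_t\Delta(b)\Pi_{\le t}$ differs from $F_t(0)J(\min\{b,2^t\})\Pi_{\le t}$ by at most $C\kappa_t$, and
\[ \|\Pi_t\Delta(b)\Pi_{\le t}\|\le\kappa_t(\Lambda+C). \]
By transposition, the same bound holds for $\Pi_{\le t}\Delta(b)\Pi_t$. Now write
\[ \Delta(b)=\sum_t\Pi_t\Delta(b)\Pi_{\le t}+\sum_t\Pi_{\le t-1}\Delta(b)\Pi_t . \]
The terms of the first sum have orthogonal ranges, and so do the adjoints of the terms of the second. Each sum therefore has norm at most $(\sum_t\kappa_t^2)^{1/2}(\Lambda+C)$. We obtain $\Lambda\le\pi+\frac14(\Lambda+C)$, so $\Lambda\le C$. The claim follows from \eqref{eq:sign}.
\end{proof}

\subsection{Controlling all levels}
Fix $p\ge1$, and set
\[ p_t=p+t+2,\qquad\ell_t=\sqrt{m_t+p_t},\qquad\eta^2=\sum_{t\ge0}4^{-t}\ell_t^2 . \]
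By \eqref{eq:mt}, $\|D^{-1}\|_F\le\eta\le C(\|D^{-1}\|_F+\sqrt p)$. Let $s_0=c_0/\eta$, with $c_0\le1$ to be chosen, and let $s_t=(2-2^{-t})s_0$. We take $X=s\Gamma$ with $s$ complex, and display the dependence on $s$ when needed.

Let $\mathsf F_t$ be the event that $G_t(y;s)$ exists and satisfies \eqref{eq:minor} for all real $y$ and all $|s|\le s_{t+1}$. This event depends only on $\Pi_{>t}\Gamma\Pi_{>t}$. Condition on this block, and assume that $\mathsf F_t$ holds. The other three blocks $\Gamma_0,\Gamma_1,\Gamma_2$ of $\Gamma$ are independent Ginibre matrices, and
\[ K_t=s\Gamma_0+s^2\Gamma_1G_t\Gamma_2,\qquad\partial_yK_t=-\ii s^2\Gamma_1G_t^2\Gamma_2 . \]
By \eqref{eq:minor}, $\|G_t\|_F+\ell_t\|G_t\|\le C\eta$. Since $s_0\eta\le1$, \eqref{eq:chevet} and \eqref{eq:chevet2} give, for each fixed $|s|\le s_{t+1}$,
\[ \|K_t(0;s)\|_{L^{p_t}}\le Cs_0\ell_t,\qquad\|\partial_yK_t(y;s)\|_{L^{p_t}}\le\frac{Cs_0\ell_t}{2^t+|y|}. \]
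By Minkowski's inequality, the quantity
\[ \Phi_t(s):=\|K_t(0;s)\|+\Big(2^t\int_{\mathbb R}\|\partial_yK_t(y;s)\|^2dy\Big)^{1/2} \]
satisfies $\|\Phi_t(s)\|_{L^{p_t}}\le Cs_0\ell_t$.

For each $y$, the function $K_t(y;\cdot)$ is holomorphic on the closed disc of radius $s_{t+1}$, so it equals its Poisson integral. On the disc of radius $s_t$, the Poisson kernel is at most $(s_{t+1}+s_t)/(s_{t+1}-s_t)\le2^{t+3}\le2^{p_t}$. As $\Phi_t(s)$ is a norm of the function $K_t(\cdot\,;s)$, Jensen's inequality gives
\[ \sup_{|s|\le s_t}\Phi_t(s)^{p_t}\le\frac{2^{p_t}}{2\pi}\int_0^{2\pi}\Phi_t(s_{t+1}e^{\ii\theta})^{p_t}\,d\theta . \]
By Markov's inequality, there is an absolute constant $C_1$, not depending on $c_0$, such that
\begin{equation}\label{eq:bad}
\Prob\Big(\mathsf F_t\text{ holds and }\sup_{|s|\le s_t}\Phi_t(s)>C_1s_0\ell_t\Big)\le e^{-p_t}.
\end{equation}

Choose $\kappa_t=C_1s_0\ell_t2^{-t}$ and $c_0=\min\{1,1/(8C_1)\}$. Then $(\sum_t\kappa_t^2)^{1/2}\le1/8$. By the Cauchy--Schwarz inequality, $\Phi_t(s)\le\kappa_t2^t$ implies \eqref{eq:control}.

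With probability at least $1-\sum_te^{-p_t}\ge1-e^{-p}$, none of the events in \eqref{eq:bad} occurs. In that case we claim that $s\Gamma$ is controlled at level $t$ whenever $|s|\le s_t$. For all large $t$, the event $\mathsf F_t$ holds because $G_t=0$, and the claim follows. If the claim holds at all levels above $t$, then Lemma \ref{lem:minor} gives $\mathsf F_t$, so it holds at level $t$ too.

Thus $s\Gamma$ is controlled at every level when $|s|\le s_0$. Lemmas \ref{lem:minor}, \ref{lem:proj}, and \ref{lem:h}(ii) give $h_D(\Gamma)\le C/s_0$. We have shown that
\[ \Prob\big(h_D(\Gamma)>C(\|D^{-1}\|_F+\sqrt p)\big)\le e^{-p}\qquad\text{for all }p\ge1 . \]
Integrating this tail bound proves the proposition. \qed

\section{Proof of Theorem \ref{thm:four}}\label{sec:four}

Here $\Xi=\sum_a\zeta_aB_a$, where $\zeta_a=\frac{1+\ii}2(\xi_a-\ii\xi_a')$ and $\xi_a'$ is an independent copy of $\xi_a$. The $\zeta_a$ are independent and satisfy
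\begin{equation}\label{eq:zeta}
\E\zeta_a=\E\zeta_a^2=0,\qquad\E|\zeta_a|^4\le1 .
\end{equation}
Lemma \ref{lem:compare} is no longer available. Instead we add the terms one at a time, and use \eqref{eq:zeta} to show that the resolvent is nearly a martingale.

For $\mu>0$, let $z(y)=\sqrt{\mu^2+y^2}+\ii y$. This curve is the right branch of the hyperbola $\Re z^2=\mu^2$.

\begin{lemma}\label{lem:mart}
Let $H$ be a real symmetric matrix that does not have $\mu$ as an eigenvalue. Let $X=\sum_a\zeta_aB_a$ have the same size, with $B_a$ as in \eqref{eq:linear} and independent $\zeta_a$ as in \eqref{eq:zeta}. Put $R(y)=(z(y)-H)^{-1}$, and suppose that $\eta:=\int\|R'(y)\|_F\,dy\le1/4$. Then there is an event $\Omega$, with $\Prob(\Omega^c)\le C\eta$, on which $H$ is joined to $H+X$ by a path of matrices with no eigenvalue on the curve. Moreover, $\Delta:=(\mu-H-X)^{-1}-R(0)$ satisfies
\[ \E\|\Delta\|^2\mathbf 1_\Omega\le C\eta^4,\qquad\E\|\Delta-R(0)XR(0)\|\mathbf 1_\Omega\le C\eta^3 . \]
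\end{lemma}

\begin{proof}
For matrix-valued or tensor-valued functions $M(y)$ that vanish at infinity, use the Hilbert norm
\[ \nn{M}^2:=\eta\int_{\mathbb R}\frac{\|M'(y)\|_F^2}{\|R'(y)\|_F}\,dy . \]
Then $\nn R=\eta$, and $\sup_y\|M(y)\|_F\le\nn M$ by the Cauchy--Schwarz inequality. Since $\|B_a\|\le1$, the product rule bounds both $\nn{M_1\otimes M_2}$ and $\nn{M_1B_aM_2}$ by $2\nn{M_1}\nn{M_2}$. Define linear maps by $T_a(M_1\otimes M_2)=M_1B_aM_2$. Applying \eqref{eq:linear} to the two inner indices of a tensor, we get
\begin{equation}\label{eq:bessel}
\sum_a\nn{T_a\Theta}^2\le\nn\Theta^2 .
\end{equation}

\smallskip\noindent\emph{Step 1. A stopped resolvent.}
Number the terms $a=1,2,\dots$, and put $G_0=R$. Given $G_{a-1}$, let $Y_a=G_{a-1}B_aG_{a-1}$ and $\beta_a=\nn{Y_a}$. Let $\chi_a$ be the indicator of the event that $\nn{G_{a-1}}\le2\eta$ and $\sum_{b\le a}\beta_b^2\le9\eta^4$. Both $\beta_a$ and $\chi_a$ are determined by $\zeta_1,\dots,\zeta_{a-1}$, and
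\begin{equation}\label{eq:budget}
\sum_a\chi_a\beta_a^2\le9\eta^4 .
\end{equation}
If $\chi_a=1$ and $|\zeta_a|^2\beta_a\le1/4$, set
\[ G_a:=(G_{a-1}^{-1}-\zeta_aB_a)^{-1}=G_{a-1}+\sum_{j\ge0}(\zeta_a^2Y_aB_a)^j\big(\zeta_aY_a+\zeta_a^2Y_aB_aG_{a-1}\big). \]
This Neumann series also converges with $s\zeta_a$ in place of $\zeta_a$ for $0\le s\le1$, so no eigenvalue meets the curve during the step. In all other cases, set $G_a=G_{a-1}$.

Write $G_a-G_{a-1}=M_a+V_a$, where $M_a=\chi_a(\zeta_aY_a+\zeta_a^2Y_aB_aG_{a-1})$. By \eqref{eq:zeta}, the $M_a$ are martingale differences. Whether or not the step is taken,
\[ \nn{M_a}+\nn{G_a-G_{a-1}}\le3\chi_a\beta_a(|\zeta_a|+|\zeta_a|^2),\qquad\nn{V_a}\le4\chi_a\beta_a^2(|\zeta_a|^3+|\zeta_a|^4). \]
Hence \eqref{eq:budget} gives
\begin{equation}\label{eq:sums}
\E\sum_a\big(\nn{M_a}^2+\nn{G_a-G_{a-1}}^2+\nn{V_a}\big)\le C\eta^4 .
\end{equation}
By Doob's inequality, $\E\max_a\nn{G_a-R}\le C\eta^2$.

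\smallskip\noindent\emph{Step 2. The process rarely stops.}
Let $\Theta_a=G_a\otimes G_a-R\otimes R$ and $S=(\sum_a\nn{T_a\Theta_{a-1}}^2)^{1/2}$. Decompose $\Theta_a=\Theta_a'+\Theta_a''$, where $\Theta'$ is the martingale with increments $M_a\otimes G_{a-1}+G_{a-1}\otimes M_a$. By \eqref{eq:sums}, its final value $\Theta'_\infty$ satisfies $\E\nn{\Theta'_\infty}^2\le C\eta^6$, and the expected total variation of $\Theta''$ is at most $C\eta^4$.

By the conditional Jensen inequality and \eqref{eq:bessel},
\[ \E\sum_a\nn{T_a\Theta'_{a-1}}^2\le\E\sum_a\nn{T_a\Theta'_\infty}^2\le C\eta^6 . \]
Applying \eqref{eq:bessel} to each increment of $\Theta''$ shows that $(\sum_a\nn{T_a\Theta''_{a-1}}^2)^{1/2}$ is at most its total variation. Thus $\E S\le C\eta^3$. Also, \eqref{eq:bessel} gives $(\sum_a\beta_a^2)^{1/2}\le2\eta^2+S$.

Let $\Omega$ be the event that $S\le\eta^2$, that $\max_a\nn{G_a-R}\le\eta$, and that $\chi_a|\zeta_a|^2\beta_a\le1/4$ for all $a$. The last condition fails with probability at most $16\,\E\sum_a\chi_a\beta_a^2\le C\eta^4$. So $\Prob(\Omega^c)\le C\eta$. On $\Omega$ every step is taken, which gives the required path.

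\smallskip\noindent\emph{Step 3. The error bounds.}
On $\Omega$ we have $\Delta=\sum_a(M_a+V_a)(0)$ and $\|\Delta\|\le1$. Hence $\|\Delta\|^2\le2\nn{\sum_aM_a}^2+2\sum_a\nn{V_a}$, and \eqref{eq:sums} gives the first bound. On $\Omega$, the matrix $\Delta-R(0)XR(0)$ is the value at $y=0$ of
\[ \sum_a\chi_a\zeta_aT_a\Theta_{a-1}+\sum_a\chi_a\zeta_a^2Y_aB_aG_{a-1}+\sum_aV_a . \]
By Lenglart's inequality \cite{Len}, the expected norm of a Hilbert space valued martingale started at zero is at most three times the expectation of its conditional square function. So the first sum has expected norm at most $3\E S\le C\eta^3$. The second has $L^2$ norm at most $C\eta^3$ by \eqref{eq:budget}, and the third is covered by \eqref{eq:sums}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
We may assume that $\eps_0\le c$. Put $t=1/(4\eps_0)$, so that $t\le\frac14\min\{\delta_{k-1},\delta_k\}$. We apply the lemma to $H=\mathcal S(A)$ and $X=\mathcal S(\Xi)$, with $\mu=\mu_\pm:=\sigma_k\pm t$. The matrices $\mathcal S(B_a)$ satisfy \eqref{eq:linear} after division by $\sqrt2$, which only changes constants.

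For real $\lambda$, we have $|z(y)-\lambda|\ge\frac13(|\mu-\lambda|+|y|)$ and $|z'(y)|\le\sqrt2$. So $m$ eigenvalues of $H$ at distance at least $d$ from $\mu$ contribute at most $C\sqrt m/d$ to $\eta$. Treating separately $\sigma_k$, the other positive eigenvalues, and the nonpositive ones, we get $\eta\le C\eps_0$.

Work on the intersection of the two events from the lemma. There, $ZZ^\T$ has exactly $k$ eigenvalues with real part above $\mu_-^2$, and exactly $k-1$ with real part above $\mu_+^2$. Therefore $\widehat\sigma_k$ is the only eigenvalue of $\mathcal S(Z)$ between the two curves, and it is simple.

Now take $\mu=\mu_+$. The symmetric matrix $R(0)$ has the eigenvalue $1/t$, with eigenvector $w=(u_k,v_k)/\sqrt2$. Its other eigenvalues have modulus at most $1/(3t)$. Outside a further event of probability at most $C\eps_0$, we have $\|\Delta\|\le c/t$. By perturbation theory for a simple eigenvalue \cite{Kato}, $R(0)+\Delta$ then has an eigenvector within $Ct\|\Delta\|$ of $w$, with eigenvalue $g=1/t+w^\T\Delta w+O(t\|\Delta\|^2)$. This is an eigenvector of $\mathcal S(Z)$ with eigenvalue
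\[ \mu_+-1/g=\sigma_k+t^2w^\T\Delta w+O(t^3\|\Delta\|^2). \]
This number is within $t/4$ of $\sigma_k$, so it lies between the curves and equals $\widehat\sigma_k$. The first block of the eigenvector is a multiple of $\widehat u_k$, and so $\sin\angle(u_k,\widehat u_k)\le Ct\|\Delta\|$. Finally, $t^2w^\T R(0)XR(0)w=u_k^\T\Xi v_k$. Both claims now follow from the bounds of Lemma \ref{lem:mart}.
\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:minimax}}\label{app}

Throughout, $\nu=(\sigma_k+\sigma_{k+1})/2$, and $W,W'$ denote independent real white noise matrices. For $A'\in\mathcal M$, the point $\nu$ lies in the $k$th gap of $A'$, and the quantity \eqref{eq:eps} computed for $A'$ is at most $4\eps$.

\begin{lemma}\label{lem:relative}
Let $A'\in\mathcal M$, $D=\mathcal S(A')-\nu$, and $x=\||D|^{-1/2}\mathcal S(F)|D|^{-1/2}\|$, where $F$ is real. If $x\le1/2$, then $|\sigma_j(A'+F)-\sigma_j(A')|\le x|\sigma_j(A')-\nu|$ for all $j$. Moreover, the projection onto $U_k(A'+sF)$ equals $\sum_{l\ge0}s^lQ_l$ for $0\le s\le1$, with $\|Q_l\|\le x^l$. If $F$ is centered and Gaussian with $\Cov F\preceq\tau I$, then $\E x^2\le C\tau\gamma$.
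\end{lemma}

\begin{proof}
The first claim follows from $-x|D|\preceq\mathcal S(F)\preceq x|D|$ and the monotonicity of eigenvalues. With $R(y)=(\ii y-D)^{-1}$, we have $\||D|R(y)\|\le1$ and $\int\||D|^{1/2}R(y)w\|^2dy=\pi\|w\|^2$. So the resolvent series converges for $|s|x<1$, and the Cauchy--Schwarz inequality gives $\|P_l(\mathcal S(F))\|\le x^l/2$. The projection onto $U_k(A'+sF)$ is twice the upper left block of $P(D+s\mathcal S(F))$, which proves the second claim. For the last, $x^2$ is convex in $F$, so we may take $F=\sqrt\tau\,W$. Then \eqref{eq:chevet} gives $\E x^2\le C\tau\|D^{-1}\|\tr|D|^{-1}\le C\tau\gamma$.
\end{proof}

\subsection{Upper bounds}
The bound on $\mathcal R_2$ follows from Theorem \ref{thm:subspace} and Remark \ref{rem:variants}. For $\mathcal R_1$, write $E=\sqrt{1-\rho}\,W+F$, with $F$ independent of $W$ and $\Cov F\preceq\rho I$. Simulate $W'$, and compute $\widehat U_k$ from
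\[ Z=(A'+E)+\ii\sqrt{1-\rho}\,W'=(A'+F)+\sqrt{1-\rho}\,(W+\ii W'). \]
For $\rho=1$ this is the ordinary singular value decomposition.

By Lemma \ref{lem:relative}, $\Prob(x>1/2)\le C\rho\gamma$. Suppose that $x\le1/2$. Then \eqref{eq:eps} for $A'+F$ is at most $16\eps$. Theorem \ref{thm:subspace}, applied conditionally on $F$, bounds the expected distance from $\widehat U_k$ to $U_k(A'+F)$ by $C\eps$. Also,
\[ \sin\angle(U_k(A'),U_k(A'+F))\le\|L(F)\|+2x^2, \]
where $L$ is defined by \eqref{eq:L} for $A'$. If $F'$ is an independent copy of $F$, then $L(F)$ is the real part of $L(F+\ii F')$, and \eqref{eq:Lbound} gives $\E\|L(F)\|\le C\eps$. Altogether, the risk is at most $C(\eps+\rho\gamma)$.

\subsection{The lower bound $\eps$}
White noise is admissible for every $\rho$. For it, the average of two measurements is sufficient, so after rescaling we may consider a single measurement $Y=O\Sigma V^\T+W$. Here $\Sigma$ is the $N\times n$ diagonal matrix of the $\sigma_j$, and we take $O,V$ to be independent Haar orthogonal matrices.

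Fix $i\le k<j\le N$, and let $O_\theta$ be the rotation by $\theta$ in the $(i,j)$ coordinate plane. Let $d(\theta)$ be the total variation distance between the laws of $\Sigma V^\T+W$ and $O_\theta\Sigma V^\T+W$. We claim that
\begin{equation}\label{eq:tv}
d(\theta)\le C|\theta|(\sigma_i-\sigma_j),\qquad\text{and}\qquad \sqrt q\,d(\theta)\le C|\theta|(\sigma_i^2-\sigma_j^2)\quad\text{if }\sigma_k\ge1 .
\end{equation}
If $j\le n$, the invariance of $V$ lets us replace $O_\theta\Sigma$ by $O_\theta\Sigma O_\theta^\T$, whose Frobenius distance from $\Sigma$ is at most $2|\theta|(\sigma_i-\sigma_j)$. If $j>n$, then $\sigma_j=0$ and $\|O_\theta\Sigma-\Sigma\|_F\le|\theta|\sigma_i$. This proves the first bound, and also the second when $q\le10$.

For $q>10$, write $V=V_0V_1$, where $V_0$ is Haar and $V_1$ is an independent Haar matrix acting on the coordinates $i,j,N+1,\dots,n$. Reveal $V_0$ and multiply by it on the right. The two laws then differ only in a $2\times(q+2)$ block $M$, which is independent of the other entries. The law of $M$ is invariant under right rotations, so it suffices to compare the laws of $MM^\T$. This matrix is distributed as $(S+W_1)(S+W_1)^\T+\Psi$. Here $S$ is $\diag(\sigma_i,\sigma_j)$ or its conjugate by the rotation, $W_1$ is $2\times2$ white noise, and $\Psi$ is an independent Wishart matrix with $q$ degrees of freedom.

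Since $\sigma_i\ge1$, changing $S$ changes the first summand by at most $C|\theta|(\sigma_i^2-\sigma_j^2)(1+\|W_1\|)$. The gradient of the log-density of $\Psi$ is $\frac12((q-3)\Psi^{-1}-I)$, whose expected norm is at most $C/\sqrt q$. So shifting $\Psi$ by a matrix $B$ changes its law by at most $C\|B\|/\sqrt q$ in total variation. This proves \eqref{eq:tv}.

Given an estimator $\check U$, put $X=O^\T P_{\check U}O$ and $X_0=\diag(I_k,0)$. Its average risk is $\E\|X-X_0\|$, which we may assume is at most $1/32$. Then $X_{ii}-X_{jj}\ge1/2$ with probability at least $7/8$. Choose $0<\theta\le\pi/4$ with $d(-\theta)\le1/8$. By the invariance of $O$, the laws of $(OO_\theta,Y)$ and $(O,Y)$ are within $1/8$ in total variation. Hence so are those of $X':=O_\theta^\T XO_\theta$ and $X$. But
\[ X'_{ij}=X_{ij}\cos2\theta\pm\tfrac12(X_{ii}-X_{jj})\sin2\theta, \]
so $|X_{ij}|+|X'_{ij}|\ge\theta/4$ with probability at least $7/8$. Therefore $\Prob(|X_{ij}|\ge\theta/8)\ge3/8$, and $\E|X_{ij}|\ge c\theta$.

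If $\sigma_k<1$, we may take $(i,j)=(k,k+1)$ and $\theta=c$, and we are done. Otherwise, \eqref{eq:tv} gives $\E|X_{kj}|\ge c\min\{1,\eps_j\}$ for $j>k$, and $\E|X_{i,k+1}|\ge c\min\{1,\eps_i\}$ for $i\le k$. The spectral norm dominates the length of every row and column. By Jensen's inequality,
\[ 2\,\E\|X-X_0\|\ge\Big(\sum_{j>k}(\E|X_{kj}|)^2+\sum_{i\le k}(\E|X_{i,k+1}|)^2\Big)^{1/2}\ge c\min\{1,\eps\}. \]

\subsection{The lower bound $\rho\gamma$ for one measurement}
We construct two models that exchange part of the signal with part of the noise. Let $A$ have singular values $\sigma_j$, and put
\[ J_1=\{j:j<k\},\qquad J_2=\{j:k+1<j\le\max\{N,n\}\}. \]
If $\sigma_{k+1}<\sigma_k/2$, delete the indices $j>n$ from $J_2$. Every index outside $J_1\cup J_2$ is at most $N$ and contributes at most $2\eps_j^2$ to $\gamma$. If $\gamma\le6\eps^2$, the previous lower bound suffices. Otherwise one of the two sets, which we call $J$, contributes at least $\gamma/3$.

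Let $\tau=c_0\min\{\rho,1/\gamma\}$, where $c_0\le1/4$ is a small constant. With independent standard Gaussian variables $g_j^\pm$, define
\[ F_\pm=\sqrt\tau\sum_{j\in J}g_j^\pm\big[(u_k\pm u_{k+1})v_j^\T+u_j(v_k\pm v_{k+1})^\T\big]. \]
These matrices have rank at most two. The terms in brackets are mutually orthogonal, so $\Cov F_\pm\preceq4\tau I\preceq\rho I$. In model $\pm$, the signal is $A+F_\pm$ and the noise is $F_\mp+\sqrt{1-\rho}\,W$. The noise is admissible and independent of the signal, and the measurement has the same law in both models.

By Lemma \ref{lem:relative}, with probability at least $0.95$ we have $x^2\le C\tau\gamma\le1/4$ for $F=F_\pm$. Then $A+F_\pm\in\mathcal M$. We expand $u_k^\T P_{U_k(A+F_\pm)}u_{k+1}$ as in that lemma. The terms of order zero and one vanish, and those of order three and higher sum to at most $2x^3$.

The term of order two comes from second order perturbation theory for $AA^\T+sM_1+s^2M_2$, where $M_1=AF_\pm^\T+F_\pm A^\T$ and $M_2=F_\pm F_\pm^\T$. In the basis $(u_j)$ it equals
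\[ \frac1{\sigma_k^2-\sigma_{k+1}^2}\Big((M_2)_{k,k+1}+\sum_{j\in J,\,j\le N}\frac{(M_1)_{kj}(M_1)_{j,k+1}}{\sigma_*^2-\sigma_j^2}\Big), \]
where $\sigma_*=\sigma_{k+1}$ if $J=J_1$ and $\sigma_*=\sigma_k$ if $J=J_2$. The entries are
\begin{gather*}
(M_1)_{kj}=\sqrt\tau\,g_j^\pm(\sigma_j+\sigma_k),\qquad(M_1)_{j,k+1}=\pm\sqrt\tau\,g_j^\pm(\sigma_j+\sigma_{k+1}),\\
(M_2)_{k,k+1}=\pm\tau\sum_{j\in J,\,j\le n}(g_j^\pm)^2 .
\end{gather*}
So the term of order two is $\pm\frac{\tau}{2\nu\delta_k}\sum_{j\in J}b_j(g_j^\pm)^2$, where
\[ b_j=\begin{cases}
-2\nu/(\sigma_j-\sigma_{k+1})&\text{if }j<k,\\
2\nu/(\sigma_k-\sigma_j)&\text{if }k+1<j\le\min\{N,n\},\\
1&\text{if }N<j\le n,\\
\sigma_{k+1}/\sigma_k&\text{if }n<j\le N.
\end{cases} \]
On $J$, the $b_j$ have a common sign and satisfy $|b_j|\ge\nu/(2|\sigma_j-\nu|)$. For weights $a_j>0$, Chernoff's bound gives $\Prob(\sum a_jg_j^2\le t\sum a_j)\le\sqrt{et}$. Hence, with probability at least $0.95$, the term of order two has modulus at least $c\tau\gamma$. If $c_0$ is small, this is more than twice the remainder $2x^3\le C(\tau\gamma)^{3/2}$.

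Thus, in each model, with probability at least $0.9$ the signal lies in $\mathcal M$ and the $(k,k+1)$ entry of its projection has modulus at least $c\tau\gamma$. The sign of this entry is opposite in the two models. For any estimator, $u_k^\T P_{\check U}u_{k+1}$ has the same law in both. So in one of the models it is zero or has the wrong sign with probability at least $1/2$. Therefore
\[ \mathcal R_1(\rho)\ge0.4\,c\tau\gamma\ge c'\min\{1,\rho\gamma\}. \]
This completes the proof. \qed

\end{document}
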